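# The Exact Cost of Estimating the Behavior Policy in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in Markov decision processes when the behavior policy must be estimated. Regression importance sampling (RIS) fits this policy to the evaluation data, and for a fixed policy class it is asymptotically at least as accurate as importance sampling with the true policy. In this paper, we determine what happens when the size $d$ of the class is comparable to the number of trajectories $m$, or larger. We consider Gaussian policies with linear, history-dependent features of bounded leverage, and we assume no model of the transitions or rewards.

We prove that the minimax mean squared error with an unknown behavior policy is asymptotically $e^{d/m}$ times its value with a known one. We then find the sharp threshold at which evaluation becomes impossible. If the two policies are within trajectory KL divergence $K$, the threshold is $\log m=K\tau\coth\tau$, where $\cosh\tau=1+d/(2mK)$. On the family of problems that gives our lower bounds, RIS attains the first limit but not the second, which we attain by analytic extrapolation. For long horizons, both limits extend to every locally asymptotically normal policy class.

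## 1 Introduction

Before a new policy is deployed, it is often necessary to estimate its expected return from trajectories logged by a different, *behavior* policy. Importance sampling does this without a model of the environment, but it needs the behavior policy's action probabilities. These are frequently unrecorded.

Hanna, Niekum and Stone (2019) showed that estimating them can be an advantage. Their *regression importance sampling* (RIS) estimator fits the behavior policy on the same trajectories that it re-weights. Its asymptotic variance is at most that of ordinary importance sampling, and it decreases further as the policy class is enlarged with history (Zhou et al., 2025). Classical efficiency theory agrees that knowing the behavior policy has no asymptotic value (Hahn, 1998).

These results fix the class while the data grow. In practice the class may have more parameters than there are trajectories: Hanna et al. fit networks with thousands of weights to 400 trajectories. They observed that large classes can hurt and that a closely fitted policy makes RIS under-estimate, and they left the analysis beyond fixed-class asymptotics open. Their observations raise three questions:

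1. How much accuracy is lost by not knowing the behavior policy?
2. When does evaluation become impossible?
3. Is RIS the best way to use an estimated policy?

We give sharp asymptotic answers. Let $m$ be the number of trajectories, $d$ the size of the class, and $K$ a bound on the KL divergence between the two trajectory distributions. Define $\tau>0$ by $\cosh\tau=1+d/(2mK)$.

| | Worst-case $m\cdot\mathrm{MSE}$ ($K$ fixed, $d/m\to\kappa$) | Threshold for $\log m$ ($K\asymp d/m\asymp\log m$) |
|---|---|---|
| Best estimator, policy known | $e^{2K}$ | $K$ |
| Best estimator, policy unknown | $e^{2K+\kappa}$ | $K\tau\coth\tau$ |
| RIS, on the problems of Section 3 | $e^{2K+\kappa}$ | $K\cosh\tau$ |

The middle row is our main result. Its lower bounds apply to every estimator. Its upper bounds allow arbitrary unknown dynamics, and they hold even though the behavior policy cannot be estimated consistently.

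## 2 Preliminaries

This section defines the estimation problem and the class of instances that we study.

### 2.1 Notation

The environment is an episodic Markov decision process (MDP) with horizon $L$, an arbitrary state space, and real vector actions. Transitions and rewards are unknown. A trajectory $H$ has return $g(H)\in[-1,1]$. We are given the policy class

$$\pi_\vartheta(\cdot\mid H_{0:t})=\mathcal N(\mu_t+\Phi_t\vartheta,\;I),$$

where the vector $\mu_t$ and the feature matrix $\Phi_t$ are known functions of the history $H_{0:t}=(S_0,A_0,\dots,S_t)$. A known covariance other than $I$ can be removed by rescaling the actions.

The evaluation policy is $\pi_e=\pi_0$. The behavior policy is $\pi_b=\pi_\theta$ for an unknown $\theta$. Write $P_\vartheta$ for the trajectory law under $\pi_\vartheta$. From $m$ independent draws from $P_\theta$, we wish to estimate $v=\mathbf E_{P_0}[g]$ with small mean squared error (MSE). Expectations are under $P_\theta$ unless stated otherwise.

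Define

$$U=\sum_t\Phi_t^\top(A_t-\mu_t),\qquad J=\sum_t\Phi_t^\top\Phi_t,\qquad s=U-J\theta .$$

Then $dP_\vartheta/dP_0=\exp(\vartheta^\top U-\frac12\vartheta^\top J\vartheta)$. The vector $s$ is the score, and $\bar J=\mathbf E[J]=\mathbf E[ss^\top]$ is the Fisher information, which we assume is invertible.

### 2.2 Importance Sampling

Ordinary importance sampling (OIS) averages $wg$ over the data, where $w=dP_0/dP_\theta$. RIS replaces $\pi_b$ in this weight by its maximum likelihood estimate. For a fixed class, its asymptotic variance is (Henmi et al., 2007; Zhou et al., 2025)

$$V_{\rm RIS}=\operatorname{Var}(wg)-\big\|\bar J^{-1/2}\,\mathbf E[wgs]\big\|^2 .$$

### 2.3 Minimax Risk

Fix any sequence $\Lambda=\Lambda_m$ with $1\le\Lambda=O(m/\log^7m)$. For $K>0$ and an integer $d\geq 1$, let $\mathcal C(K,d)$ contain all instances, of any horizon, that almost surely satisfy the following.

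**Assumption 1** (Divergence). $\frac12\theta^\top J\theta\le K$.

**Assumption 2** (Size). $\operatorname{tr}(\bar J^{-1}J)\le d$.

**Assumption 3** (No dominant trajectory). $J\preceq\Lambda\bar J$.

The left side of Assumption 1 is the sum of the per-step KL divergences between the policies. The left side of Assumption 2 is the leverage of a trajectory, and its mean is the number of parameters. Assumption 3 says that, in every direction, one trajectory carries a small share of the information in the data.

For example, take scalar actions and one-hot features for $d$ contexts that are visited equally often on average. Assumption 2 then holds with equality. If a trajectory visits each context a bounded number of times, Assumption 3 can be met once $L\gtrsim(d/m)\log^7m$.

Let $\mathcal R=\inf_{\hat v}\sup_{\mathcal C(K,d)}\mathbf E(\hat v-v)^2$, where the estimator is given the data, the policy class, and $K,d,\Lambda$. Let $\mathcal R_{\rm known}$ be the same quantity when it is also given $\theta$. The constant estimate $0$ shows that $\mathcal R\le1$.

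## 3 Estimation Error in Regression Importance Sampling

We first describe a family of problems in which the cost of estimation can be seen directly. In an *offset problem*, actions are scalar, $d=L$, and $\pi_\vartheta$ adds one coordinate of $\vartheta$ to the mean action at each time-step. The dynamics are arbitrary. Here $J=I$, the vector $X=(A_t-\mu_t)_t$ has law $\mathcal N(\theta,I_d)$, and our assumptions reduce to $\|\theta\|^2\le2K$.

Let $\varphi_\nu$ be the $\mathcal N(0,\nu I)$ density, with $\varphi=\varphi_1$. When RIS fits the offsets and a common variance by maximum likelihood, its weights are

$$\hat w_i=\frac{\varphi(X_i)}{\varphi_{\hat\nu}(X_i-\bar X)},\qquad \hat\nu=\frac1{md}\sum_i\|X_i-\bar X\|^2 .$$

Let $w_i^\circ$ be the same weight with $\hat\nu$ replaced by its mean $\nu=1-1/m$. The denominator of $w_i^\circ$ is the conditional density of $X_i$ given $\bar X$. Since $X$ is sufficient for $\theta$, the function $\mathbf E[g\mid X]$ is the same under both policies. Therefore

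$$\mathbf E[w_i^\circ g_i\mid\bar X]=v. \tag{1}$$

So RIS behaves like importance sampling from the fitted policy, however inaccurate the fit is. But the fitted policy is farther from $\pi_e$ than $\pi_b$ is, because $\frac12\|\bar X\|^2\approx\frac12\|\theta\|^2+d/(2m)$. Estimation adds $d/(2m)$ to the divergence, which multiplies the second moment of the weights by about $e^{d/m}$.

Using the same data is essential for (1). Suppose instead that $\tilde\theta$ is the mean of an independent sample of size $m$, that the variance is known, and that $g\equiv1$. The resulting estimate has conditional mean $\exp(\tilde\theta^\top(\tilde\theta-\theta))$. For fixed $K$ and $d/m\to\kappa$, this tends to $e^\kappa$ rather than $1$.

## 4 Padded Regression Importance Sampling

In this section we extend the construction above to general features and state our results.

### 4.1 Correcting for Estimation Error

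In a general MDP the features depend on earlier actions, so the least-squares estimate of $\theta$ is not Gaussian. We restore this property by *padding*. Almost all of the data are divided into $M\approx\log m$ folds of $m_0$ trajectories. The remainder is used to simulate extra observations that raise the information in every fold to one common matrix. Fold $f$ then yields an estimate $X_f$ of $\theta$ that is Gaussian up to a negligible error. Appendix B gives the construction. In its coordinates, the average $\bar X_{-f}$ of the other folds' estimates has law $\mathcal N(\theta,\sigma^2I)$, with a known $\sigma^2\sim1/m$.

For $z\in\mathbb C$ and a standard normal vector $\eta$, define

$$\ell_z(H;\vartheta)=\exp\!\big(-z\vartheta^\top U+(z-\tfrac{z^2}2)\vartheta^\top J\vartheta\big),\qquad \hat\ell_z(H;x)=\mathbf E_\eta\,\ell_z(H;x+\mathrm i\sigma\eta).$$

For real $z$, $\ell_z$ is the importance weight from $\pi_\vartheta$ to $\pi_{(1-z)\vartheta}$. The imaginary noise in $\hat\ell_z$ cancels the bias caused by Gaussian error in $x$, a device from the measurement error literature (Stefanski, 1989). The expectation is a Gaussian integral with a closed form. Set

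$$T_f(z)=\frac1{m_0}\sum_{H\in\text{fold }f}g(H)\,\hat\ell_z(H;\bar X_{-f}).$$

The *padded RIS* estimate, $\mathrm{PRIS}$, is $M^{-1}\sum_fT_f(1)$ clipped to $[-1,1]$.

When the divergence is large, $T_f(1)$ is too noisy, but $T_f(z)$ remains accurate for small $|z|$. The *extrapolated* estimate, defined in Appendix D, is a linear combination of the first $O(\log m)$ Taylor coefficients of $T_1$ at zero. It recovers the value of $\pi_e$ from the values of policies that lie closer to $\pi_b$.

### 4.2 Theoretical Properties

Our first theorem gives the exact cost of not knowing the behavior policy.

**Theorem 1.** *Fix $K>0$ and let $d/m\to\kappa\in[0,\infty)$. Then*

$$m\,\mathcal R_{\rm known}\to e^{2K}\qquad\text{and}\qquad m\,\mathcal R\to e^{2K+\kappa}.$$

*Moreover, uniformly over $\mathcal C(K,d)$,*

$$m\,\mathrm{MSE}(\mathrm{PRIS})\le V_{\rm RIS}+(e^\kappa-1)\,\mathbf E[w^2g^2]+o(1). \tag{2}$$

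By (2), the variance reduction of Hanna et al. is available whenever $d=o(m)$. This condition cannot be weakened. For any $\kappa>0$, every estimator that is not told $\pi_b$ is worse than OIS on some instance. The worst-case factor $e^\kappa$ does not depend on $K$, so it is paid even when the two policies are close.

Our second theorem shows that the risk jumps from zero to its largest possible value at an explicit threshold.

**Theorem 2.** *Let $K/\log m\to\alpha$ and $1+d/(2mK)\to\cosh\tau$, where $\alpha,\tau\in(0,\infty)$. Then*

$$\mathcal R\to\begin{cases}0&\text{if }\ \alpha\,\tau\coth\tau<1,\\ 1&\text{if }\ \alpha\,\tau\coth\tau>1.\end{cases}$$

*In comparison, $\mathcal R_{\rm known}\to0$ if $\alpha<1$, and $\mathcal R_{\rm known}\to1$ if $\alpha>1$.*

The upper bounds are proved in Appendices B–D and the lower bounds in Appendix E. The lower bounds use only offset problems, so both theorems also describe the minimax risk over that family. There we can compare them with RIS itself (Appendix F).

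**Proposition 1.** *Consider offset problems, and let RIS use the weights $\hat w_i$ and be clipped to $[-1,1]$.*

1. *In the regime of Theorem 1, its worst-case $m\cdot\mathrm{MSE}$ tends to $e^{2K+\kappa}$. It is thus asymptotically minimax.*
2. *In the regime of Theorem 2, it is uniformly consistent if $\alpha\cosh\tau<1$. If $\alpha\cosh\tau>1$ and $\|\theta\|^2=2K$, it tends to $0$ in probability, whatever the value of $v$.*

The collapse to zero is consistent with the under-estimation reported by Hanna et al. Since $\tau\coth\tau<\cosh\tau$, RIS collapses while evaluation is still possible, and the gap can be large. At $\alpha=1/10$, RIS tolerates $d$ up to $18\,mK$, whereas the optimal estimator tolerates about $22{,}000\,mK$.

### 4.3 Other Policy Classes

The two limits are not specific to Gaussian actions. For each $L$, fix transition dynamics and policies indexed by $\vartheta\in\mathbb R^d$, with $\pi_e$ at $\vartheta=0$. Let $P_{L,\vartheta}$ be the law of the states and actions. The class is *locally asymptotically normal* (LAN) if there are statistics $X_L$ such that, under $P_{L,0}$ and for every bounded sequence $\vartheta_L$,

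$$X_L\Rightarrow\mathcal N(0,I_d),\qquad \log\frac{dP_{L,\vartheta_L}}{dP_{L,0}}=\vartheta_L^\top X_L-\tfrac12\|\vartheta_L\|^2+o_P(1).$$

The standard example is a finite ergodic MDP in which the logits of a fully supported $\pi_e$ are perturbed by $O(L^{-1/2})$, separately for each recurrent $n$-step history. This is the count-based class used by $\mathrm{RIS}(n)$, and $d$ is its number of free parameters.

**Proposition 2.** *For a LAN class, consider the minimax risk over $\|\theta\|^2\le2K$ and all conditional laws of a return in $[-1,1]$ given the states and actions. As $L\to\infty$ with $m,K,d$ fixed, this risk converges to the minimax risk over offset problems. This holds with $\theta$ known and with $\theta$ unknown. The limiting risks therefore obey the limits in Theorems 1 and 2.*

The proof is in Appendix G. In this limit the policy class matters only through its number of parameters.

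## 5 Related Work

The benefit of estimated weights is known in causal inference (Rosenbaum, 1987; Hirano et al., 2003) and Monte Carlo integration (Henmi et al., 2007). Identity (1) is a Gaussian form of Rosenbaum's idea of conditioning on a sufficient statistic. Zhou et al. (2025) expand the MSE of history-dependent RIS for a fixed class, with a remainder that is exponential in the horizon, and also treat nonparametric estimates. These analyses rely on a consistent estimate of the behavior policy.

The closest work on growing classes is that of Su et al. (2023), who study one-step problems with a logistic behavior policy. They show that estimated weights keep their advantage when $m\gtrsim d^2$, and that debiasing extends this to $m\gtrsim d^{3/2}$. Our policy model is different, and for it we obtain the sharp condition and the risk beyond it. Celentano and Wainwright (2023) allow $d$ proportional to the sample size under a linear outcome model. Jain et al. (2026) study reward models in that regime with a known behavior policy.

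Robins and Ritov (1997) showed that uniformly accurate estimation can require the known propensities when these are arbitrarily complex. Li et al. (2015) and Wang et al. (2017) give minimax bounds for bandits. Ma et al. (2021) separate known from unknown behavior policies in multi-armed bandits. Chatterjee and Diaconis (2018) identify the threshold $\log m=K$ for importance sampling with a known ratio. Theorem 2 is its counterpart for an unknown sampling distribution, and we use their truncation argument for Proposition 1.

Several of our tools come from other settings. The predictable weights in Appendix B follow the decorrelation idea of Deshpande et al. (2018). Complex-analytic extrapolation is used for other functional estimation problems by Polyanskiy and Wu (2019). Our lower bounds use the second-moment method for mixtures (Ingster and Suslina, 2003).

## 6 Discussion and Future Work

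Our results describe the trade-off in enlarging the policy class. A larger class lowers $V_{\rm RIS}$, but every additional $m$ parameters multiply the worst-case error by $e$. The relevant sample size is the number of trajectories, however many transitions they contain.

The results have several limitations. They are asymptotic, and the padding constants were chosen for the proof rather than for practice. We assume that the class contains both policies. We analyze unmodified RIS only on offset problems, and Proposition 2 sends the horizon to infinity first. Finally, the hard instances have returns that depend on the whole trajectory through the direction in which the policies differ. A correct low-dimensional model of the environment can avoid these lower bounds. Extending the theory to misspecified classes, and to discrete actions at moderate horizons, remains open.

## 7 Conclusion

We have determined the asymptotic cost of estimating the behavior policy for linear-Gaussian classes and, at long horizons, for all LAN classes. The cost vanishes when $d=o(m)$, equals a factor $e^{d/m}$ when $d$ is proportional to $m$, and makes evaluation impossible once $K\tau\coth\tau$ exceeds $\log m$. On offset problems, fitting the policy to the evaluation data is minimax optimal in the proportional regime, while extrapolation succeeds beyond the point where that method fails.

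## Appendix A: Gaussian Tools

Throughout the appendices, $\eta$ and its decorated versions are fresh standard normal variables or vectors. Asymptotic statements are uniform over the instance class. We use three standard facts; see Janson (1997) for the last two.

**Martingales.** Let each $\xi_t$ be standard normal and independent of the past, and let the matrices $W_t$ be determined by the past. For finite sums $\Xi=\sum W_t\xi_t$ and $Q=\sum W_tW_t^\top$, successive conditioning gives

$$\mathbf E\exp(u^\top\Xi-\tfrac12u^\top Qu)=1\quad\text{for all real }u. \tag{3}$$

This applies to $(\Xi,Q)=(s,J)$. If $Q$ is nonrandom, then $\Xi\sim\mathcal N(0,Q)$. For a nonrandom $\Sigma$, the vector $\Xi+(\Sigma-Q)_+^{1/2}\eta$ agrees with an $\mathcal N(0,\Sigma)$ vector on the event $Q\preceq\Sigma$. To see this, stop both sums just before the partial sum for $Q$ first violates this bound.

**Hermite expansions.** Let $Z,Z'$ be jointly Gaussian standard normal vectors with cross-covariance $qI$. Then $\mathbf E[r(Z)r(Z')]=\sum_kq^k\|r^{(k)}\|^2$, where $r^{(k)}$ is the Hermite component of $r$ of degree $k$. In one dimension, write $r=\sum_k r_kh_k$ in orthonormal Hermite polynomials. For $0<q\le1$, define

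$$F_r(y)=\mathbf E[r(Z)e^{yZ-y^2/2}]=\sum_k\frac{r_ky^k}{\sqrt{k!}},\qquad \Gamma_q(r)=\sum_kq^kr_k^2=\int_{\mathbb C}|F_r(y)|^2\,\frac{e^{-|y|^2/q}}{\pi q}\,dy. \tag{4}$$

For real $y$, $F_r(y)=\mathbf E\,r(Z+y)$.

**Segal–Bargmann isometry.** Let $Y\sim\mathcal N(\theta,\sigma^2I)$ and $\zeta=\sigma(\eta+\mathrm i\eta')/\sqrt2$. If $\hat\Psi(Y)$ is square integrable, then $\Psi(\vartheta)=\mathbf E\hat\Psi(\vartheta+\sigma\eta)$ extends to an entire function, and

$$\mathbf E|\hat\Psi(Y)|^2=\mathbf E|\Psi(\theta+\zeta)|^2,\qquad \operatorname{Var}\hat\Psi(Y)\le\sigma^2\,\mathbf E\|\nabla\Psi(\theta+\zeta)\|^2 . \tag{5}$$

The inequality follows from the identity because distinct monomials in $\zeta$ are orthogonal.

The next lemma controls the dependence created by reusing data.

**Lemma 1.** *Let $(\mathcal D_f,X_f)$, $f=1,\dots,M$, be i.i.d. with $X_f\sim\mathcal N(\theta,I/N)$, and let $\bar X$ be the mean of the $X_f$. Let $Y_f=y(\mathcal D_f,X_f,\bar X)$ be real and square integrable, with $\mathbf E[Y_1\mid\bar X]=0$. Then*

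$$M\,\mathbf E\Big(\frac1M\sum_fY_f\Big)^2\le\frac M{M-1}\,\mathbf EY_1^2-N\,\|\mathbf E[Y_1X_1]\|^2 .$$

*Proof.* The vectors $Z_f=\sqrt{NM/(M-1)}\,(X_f-\bar X)$ are standard normal, are independent of $\bar X$, and have cross-covariance $-I/(M-1)$. Given all the $X_f$, the $Y_f$ are independent, and their means are one common function of $(Z_f,\bar X)$.

Expand this function in Hermite components in $Z_f$, and let $a_k$ be the expected squared norm of the degree-$k$ component. Then $a_0=0$, $\sum_ka_k\le\mathbf EY_1^2$, and

$$(M-1)\,\mathbf E[Y_1Y_2]=(M-1)\sum_{k\ge1}\Big(\frac{-1}{M-1}\Big)^ka_k\le-a_1+\frac{\mathbf EY_1^2}{M-1}.$$

By Jensen's inequality, $a_1\ge\|\mathbf E[Y_1Z_1]\|^2\ge N\|\mathbf E[Y_1X_1]\|^2$. Adding $\mathbf EY_1^2$ proves the claim. ∎

## Appendix B: Padding Makes Each Fold Gaussian

In Appendices B–D we have $K+d/m=O(\log m)$, which covers both theorems. Set

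$$M=\lceil\log m\rceil,\quad \epsilon=\log^{-2}m,\quad B=\lceil4\log_2m\rceil,\quad b=\lceil6\epsilon m_0\rceil,\quad N=(1+\epsilon)m_0,$$

where $m_0$ is the largest integer with $m_0+M(m_0+Bb)\le m$. Then $Mm_0/m\to1$. Divide the data into a pilot sample of size $m_0$, $M$ folds of size $m_0$, and $B$ auxiliary batches of size $b$ for each fold. If any quantity in the construction is undefined, the estimator returns $0$.

Call a probability *negligible* if it is $O(e^{-c\log^2m})$ for some $c>0$. By the matrix Chernoff bound (Tropp, 2012), for $0<t\le1$, an average of $k$ copies of $J$ lies between $(1-t)\bar J$ and $(1+t)\bar J$ except with probability at most $2de^{-kt^2/(3\Lambda)}$. Apply this with $t=\epsilon/8$ to the pilot and the folds, and with $t=1/4$ to the batches. All failure probabilities are negligible.

Reparameterize so that the pilot average of $J$ is $I$, and condition on a pilot that satisfies its bound. For large $m$,

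$$\|\bar J-I\|=o(1),\qquad J\preceq2\Lambda I,\qquad \operatorname{tr}J\le(1+o(1))d,\qquad\|\theta\|^2\le4K. \tag{6}$$

Outside an event of negligible probability, every fold average of $J$ is within $\epsilon/2$ of $I$ in operator norm, and every batch average is within $1/2$. We call this the *good event*. We now process each fold separately.

**Step 1: a rough Gaussian estimate.** Let $U^{(k)},J^{(k)},s^{(k)}$ be the averages over batch $k$. Put $W_0=I$ and $W_k=W_{k-1}(I-J^{(k)})$. Define

$$Q=\frac1b\sum_{k=1}^BW_{k-1}J^{(k)}W_{k-1}^\top,\qquad \check\theta=\sum_{k=1}^BW_{k-1}U^{(k)}+\Big(\frac2bI-Q\Big)_+^{1/2}\eta+b^{-1/2}\eta' .$$

By telescoping, the sum in $\check\theta$ equals $\theta-W_B\theta+\sum_kW_{k-1}s^{(k)}$. The last term is a martingale of the form (3), with quadratic variation $Q$.

On the good event $\|W_k\|\le2^{-k}$, so $Q\preceq2I/b$ and $\|W_B\theta\|\le2\sqrt K\,m^{-4}$. Given everything except $\eta'$, deleting the term $W_B\theta$ changes the law of $\check\theta$ by at most $\sqrt b\,\|W_B\theta\|$ in total variation. Hence $\check\theta$ is within total variation $O(m^{-3})$ of $\mathcal N(\theta,3I/b)$. It is independent of the fold.

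**Step 2: padding.** Read the fold's trajectories $H_1,\dots,H_{m_0}$ in order. Starting from $G_0=0$, put

$$\iota_j=\mathbf 1\{G_{j-1}\preceq(N-2\Lambda)I\},\qquad G_j=G_{j-1}+\iota_jJ_j .$$

By (6), the missing information $D=NI-G_{m_0}$ is positive semidefinite. Define

$$U^{\rm pad}=D\check\theta+(D-3D^2/b)_+^{1/2}\eta'',\qquad X_f=\frac1N\Big(\sum_j\iota_jU_j+U^{\rm pad}\Big).$$

On the good event every $\iota_j$ equals $1$, because $\Lambda=o(\epsilon m_0)$, and $D\preceq bI/3$. On that event, an exactly Gaussian $\check\theta$ would give $U^{\rm pad}\sim\mathcal N(D\theta,D)$ conditionally on the fold.

We may therefore analyze the *ideal experiment*, in which $U^{\rm pad}$ always has this conditional law. Our estimates lie in $[-1,1]$ and use the auxiliary batches only through $U^{\rm pad}$. The replacement, together with the conditioning on the pilot, costs $o(1/m)$ in MSE.

**Lemma 2.** *In the ideal experiment, the pairs (fold $f$, $X_f$) are i.i.d. and $X_f\sim\mathcal N(\theta,I/N)$. Suppose the law of a pair is tilted by $\exp(Nu^\top(X_f-\theta)-N\|u\|^2/2)$. Then $X_f\sim\mathcal N(\theta+u,I/N)$, and on the event $\iota_j=1$ the trajectory $H_j$ has law $P_{\theta+u}$ given its predecessors.*

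*Proof.* We have $N(X_f-\theta)=\sum_j\iota_js_j+D^{1/2}\eta$, whose quadratic variation is exactly $NI$. This gives both Gaussian laws. The tilt factorizes into the likelihood ratios $(dP_{\theta+u}/dP_\theta)(H_j)^{\iota_j}$ and a last factor $\exp(u^\top D^{1/2}\eta-u^\top Du/2)$. Each factor has conditional mean one, which gives the last claim. ∎

In particular, $\bar X_{-f}\sim\mathcal N(\theta,\sigma^2I)$ with $\sigma^2=1/((M-1)N)\sim1/m$.

## Appendix C: Mean Squared Error of Padded RIS

### C.1 Moments of the Weights

Fix $z_0<\infty$ and let $|z|\le z_0$. Since $\sigma^2\|J\|\to0$, the Gaussian integrals below converge absolutely for large $m$. The mean value property of entire functions gives

$$\mathbf E_\eta\,\hat\ell_z(H;\vartheta+\sigma\eta)=\ell_z(H;\vartheta). \tag{7}$$

Hence $T_f(z)$ is unbiased for $V(z)=\mathbf E[g\,\ell_z(H;\theta)]$, and $V(1)=v$.

Note that $\ell_z(H;\theta)=\exp(-z\theta^\top s-\frac{z^2}2\theta^\top J\theta)$. Applying (3) with $u=-2p(\operatorname{Re}z)\theta$, together with Assumption 1, gives

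$$\big\|\,|\ell_z(H;\theta)|^2\big\|_{L^p}\le\exp\big(2K(2p-1)|z|^2\big)\qquad(p\ge1). \tag{8}$$

**Lemma 3.** *Fix $p>1$, and let $H\sim P_\theta$ and $Y\sim\mathcal N(\theta,\sigma^2I)$ be independent. Put*

$$A_p(z)=p\,\big\|\,|g\ell_z(H;\theta)|^2\big\|_{L^p}\,e^{p|z|^2d/m}.$$

*There is a constant $C=C(p,z_0)$ such that, for large $m$ and all $|z|\le z_0$,*

$$\mathbf E|g\hat\ell_z(H;Y)|^2\le A_p(z),\qquad \operatorname{Var}\big(\mathbf E[g\hat\ell_z(H;Y)\mid Y]\big)\le\frac Cm\Big(1+K+\frac dm\Big)A_p(z).$$

*Proof.* By (5) and (7), the first quantity equals $\mathbf E|g\ell_z(H;\theta+\zeta)|^2$. With $c=z-z^2/2$ and $\beta=-zs+(z-z^2)J\theta$,

$$\ell_z(H;\theta+\zeta)=\ell_z(H;\theta)\exp(\beta^\top\zeta+c\,\zeta^\top J\zeta).$$

Condition on $H$. For fixed $q,t>1$, we have the following.

- The $L^q$ norm of $|e^{\beta^\top\zeta}|^2$ is $e^{q\sigma^2\|\beta\|^2}$.
- $\mathbf E|e^{c\zeta^\top J\zeta}|^{2t}=\det(I-4t^2|c|^2\sigma^4J^2)^{-1/2}\to1$, because $\sigma^4\operatorname{tr}J^2=O(\Lambda d/m^2)\to0$.
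- The $L^t$ norm of $\zeta^*J\zeta$ is $O(d/m)$, by Minkowski's inequality.

Also $\sigma^2\|J\theta\|^2\le4\sigma^2\Lambda K\to0$, so $\sigma^2\|\beta\|^2\le q|z|^2\sigma^2\|s\|^2+o(1)$. Hölder's inequality gives

$$\mathbf E_\zeta|\ell_z(H;\theta+\zeta)|^2\le(1+o(1))\,|\ell_z(H;\theta)|^2\exp\big(q^2|z|^2\sigma^2\|s\|^2\big). \tag{9}$$

Inserting a factor $1+K+\zeta^*J\zeta$ on the left multiplies this bound by $O(1+K+d/m)$.

Next, integrate (3) over $u\sim\mathcal N(0,\lambda I)$ to obtain

$$\mathbf E\Big[\det(I+\lambda J)^{-1/2}\exp\big(\tfrac\lambda2s^\top(I+\lambda J)^{-1}s\big)\Big]=1 .$$

By (6), this implies $\mathbf E\exp\big(\frac{\lambda\|s\|^2}{2(1+2\lambda\Lambda)}\big)\le e^{(1+o(1))\lambda d/2}$. Taking $\lambda=O(1/m)$, we get

$$\big\|e^{a\sigma^2\|s\|^2}\big\|_{L^t}\le e^{(1+o(1))ad/m}$$

for fixed $t$ and bounded $a\ge0$. Choose $q^2<p$, multiply (9) by $g^2$, and apply Hölder's inequality over $H$. This proves the first bound.

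For the second bound, apply (5) with $\Psi(\vartheta)=\mathbf E_H[g\ell_z(H;\vartheta)]$. Writing $\Upsilon=g\ell_z(H;\theta+\zeta)$, we have $\nabla\Psi(\theta+\zeta)=\mathbf E_H[\Upsilon(\beta+2cJ\zeta)]$. For a complex unit vector $u$ and a fixed vector $x$, Cauchy–Schwarz and $\bar J\preceq2I$ give

$$|\mathbf E_H[\Upsilon u^*s]|^2\le2\,\mathbf E_H|\Upsilon|^2,\qquad|\mathbf E_H[\Upsilon u^*Jx]|^2\le2\,\mathbf E_H[|\Upsilon|^2x^*Jx].$$

Thus $\|\nabla\Psi(\theta+\zeta)\|^2\le C\,\mathbf E_H[|\Upsilon|^2(1+K+\zeta^*J\zeta)]$. The weighted form of (9) and the same Hölder step finish the proof. ∎

### C.2 Upper Bounds in Theorem 1

By (8), $\mathbf E[w^2g^2]\le e^{2K}$. So OIS gives $m\mathcal R_{\rm known}\le e^{2K}$, and (2) implies $\limsup m\mathcal R\le e^{2K+\kappa}$. It remains to prove (2).

The terms of $T_f(1)$ are i.i.d. given $\bar X_{-f}$. Lemma 3 therefore gives

$$m_0\operatorname{Var}T_f(1)\le A_p(1)-v^2+O(m_0/m).$$

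By (8), $w^2g^2$ is bounded in $L^2$, so by interpolation its $L^p$ norm tends to its mean uniformly as $p\downarrow1$. Since $m_0/m\to0$,

$$m_0\operatorname{Var}T_f(1)\le e^\kappa\,\mathbf E[w^2g^2]-v^2+o(1). \tag{10}$$

Define

$$Y_f=\frac1{m_0}\sum_j\iota_j\big(g_j\hat\ell_1(H_j;\bar X_{-f})-v\big).$$

Each $\iota_j$ is independent of $(H_j,\bar X_{-f})$ and is zero with negligible probability. Hence $\|T_f(1)-v-Y_f\|_{L^2}=O(m^{-2})$.

Now tilt every fold as in Lemma 2. The combined tilt is proportional to $e^{MNu^\top\bar X}$, and the folds remain independent. On the event $\iota_j=1$, equation (7) shows that $g_j\hat\ell_1(H_j;\bar X_{-f})$ has tilted mean

$$\mathbf E_{P_{\theta+u}}[g\,\ell_1(H;\theta+u)]=v .$$

So $\mathbf E[Y_fe^{u^\top\bar X}]=0$ for every $u$. Uniqueness of Laplace transforms gives $\mathbf E[Y_f\mid\bar X]=0$.

Averaging $Y_1$ over $\bar X_{-1}$ gives the martingale sum $m_0^{-1}\sum_j\iota_j(w_jg_j-v)$. Comparing it with the martingale representation of $X_1$ yields

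$$N\,\mathbf E[Y_1X_1]=(1-o(1))\,\mathbf E[wgs].$$

Lemma 1, (6) and (10) now give

$$m\,\mathrm{MSE}(\mathrm{PRIS})\le e^\kappa\,\mathbf E[w^2g^2]-v^2-\|\bar J^{-1/2}\mathbf E[wgs]\|^2+o(1),$$

which is (2). ∎

## Appendix D: Extrapolation Reaches the Threshold

### D.1 A Second Expansion

Put $\rho=1/\cosh\tau$ and $a^2=\coth\tau$. Let $e_0,e_1,\dots$ be the Hermite functions, scaled to form an orthonormal basis of $L^2(dx)$ with

$$\mathcal Ae_j=je_j,\qquad\mathcal A=\tfrac12\big(a^2x^2-a^{-2}\partial_x^2-1\big).$$

Mehler's formula states that $\sum_je^{-\tau j}e_j(x)e_j(x')$ is a constant multiple of

$$\exp\!\Big(-\tfrac12\coth^2\!\tau\;\big(x^2+x'^2-2xx'/\cosh\tau\big)\Big).$$

Up to normalization, this is the standard bivariate normal density with correlation $\rho$. Hence, for a constant $c_\tau>0$ and every $r\in L^2(dx)$,

$$\Gamma_\rho(r)=c_\tau\sum_je^{-\tau j}\langle r,e_j\rangle^2 . \tag{11}$$

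The next lemma shows that a bump centered at $\sqrt{2K}$ is concentrated on indices $j\approx K\coth\tau$. Together with (11), this produces the exponent $K\tau\coth\tau$ in both directions of Theorem 2.

**Lemma 4.** *Fix a Schwartz function $\omega$ and $\delta>0$. Let $j_*=K\coth\tau$. Let $u$ be the projection of $\omega(\cdot-\sqrt{2K})$ onto any set of $e_j$ whose indices satisfy $|j-j_*|\ge\delta j_*$. Then $\|u\|_1+\|u\|_\infty=O(K^{-1/4})$ as $K\to\infty$.*

*Proof.* Write $\omega_K$ for the shifted function. Since $j_*=a^2K$,

$$(\mathcal A-j_*)\omega_K=\tfrac12\big(a^2(x^2-2K)-1\big)\omega_K-\tfrac1{2a^2}\omega_K'' .$$

This has $L^2$ norm $O(\sqrt K)$, so $\sum_j(j-j_*)^2\langle\omega_K,e_j\rangle^2=O(K)$.

For the indices in question, $(j-j_*)^2$ is at least a constant multiple of both $K^2$ and $K(j+1)$. Hence $\|u\|_2^2=O(1/K)$ and

$$a^2\|xu\|_2^2+a^{-2}\|u'\|_2^2=\sum_j(2j+1)\langle u,e_j\rangle^2=O(1).$$

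The inequalities $\|u\|_\infty^2\le\|u\|_2\|u'\|_2$ and $\|u\|_1^2\le2\pi\|u\|_2\|xu\|_2$ complete the proof. ∎

### D.2 Upper Bounds in Theorem 2

Assume $\alpha\tau\coth\tau<1$, and write $x_0=\sqrt{2K}$.

**Reduction to one dimension.** By (3), the variable

$$Z=\big(-\theta^\top s+\sqrt{2K-\theta^\top J\theta}\;\eta\big)/x_0$$

is standard normal. Let $r(x)=\mathbf E[g\mid Z=x]$, so that $|r|\le1$. Integrating out $\eta$ gives $\mathbf E[e^{yZ-y^2/2}\mid H]=\ell_{y/x_0}(H;\theta)$. Therefore

$$V(y/x_0)=F_r(y),\qquad v=\int r(x)\varphi(x-x_0)\,dx .$$

**Estimating the coefficients.** Apply Lemma 3 and (8), with $p$ arbitrarily close to $1$. Since $2K+d/m=2K/\rho+o(\log m)$, we obtain, uniformly for $|y|\le z_0x_0$,

$$\mathbf E|T_1(y/x_0)-F_r(y)|^2\le m^{-1+o(1)}e^{|y|^2/\rho}.$$

Let $k_1=\lceil\log m/\log(1/\rho)\rceil$. Define $\hat r_0=T_1(0)$ and, for $1\le k\le k_1$,

$$\hat r_k=\operatorname{Re}\frac{\sqrt{k!}}{2\pi\mathrm i}\oint_{|y|^2=\rho k}T_1(y/x_0)\,\frac{dy}{y^{k+1}} .$$

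These circles lie in $|y|\le z_0x_0$ for a fixed $z_0$. Cauchy's formula and the bound $k!\le e\sqrt k\,(k/e)^k$ give

$$\mathbf E(\hat r_k-r_k)^2\le\rho^{-k}m^{-1+o(1)}\qquad(0\le k\le k_1). \tag{12}$$

**Extrapolating.** Let $\tilde\varphi$ be the projection of $\varphi(\cdot-x_0)$ onto the $e_j$ with $j\le(1+\delta)j_*$. Lemma 4 gives $|\int r\tilde\varphi-v|\to0$. By (11) and Cauchy–Schwarz, every $u\in L^2(dx)$ satisfies

$$\Big(\int u\tilde\varphi\Big)^2\le A\,\Gamma_\rho(u),\qquad A=c_\tau^{-1}e^{(1+\delta)K\tau\coth\tau}. \tag{13}$$

By truncation and dominated convergence, (13) also holds for $u$ of polynomial growth. Choose $\delta$ small enough that $A\le m^{1-\delta'}$ for some $\delta'>0$ and all large $m$.

Put $c_k=\int h_k\tilde\varphi$. The *extrapolated estimate* is $\sum_{k\le k_1}c_k\hat r_k$, clipped to $[-1,1]$.

Taking $u=\sum_{k\le k_1}\rho^{-k}c_kh_k$ in (13) gives $\sum_{k\le k_1}\rho^{-k}c_k^2\le A$. By Cauchy–Schwarz and (12),

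$$\mathbf E\Big(\sum_{k\le k_1}c_k(\hat r_k-r_k)\Big)^2\le A\,(k_1+1)\,m^{-1+o(1)}\to0 .$$

Taking $u=r-\sum_{k\le k_1}r_kh_k$ in (13) gives

$$\Big(\int r\tilde\varphi-\sum_{k\le k_1}c_kr_k\Big)^2\le A\rho^{k_1}\le A/m\to0 .$$

Thus $\mathcal R\to0$.

**Known behavior policy.** Suppose $\alpha<1-\delta$. Under $P_0$ we have $\log w\le K+O_P(\sqrt K)$. So the average of $wg\,\mathbf 1\{w\le m^{1-\delta}\}$ has vanishing bias, and its variance is at most $m^{-\delta}$. ∎

## Appendix E: Lower Bounds

### E.1 The Hard Instances

Take an undiscounted offset problem with $\mu_t=0$ whose state records the past actions. Then $X\sim\mathcal N(\theta,I_d)$ is the action sequence. Put $e=\theta/\|\theta\|$ and $Z=\langle\theta-X,e\rangle$. For a function $|r|\le1$, let the only reward be a terminal reward $g\in\{-1,1\}$ with mean $r(Z)$. Under $\pi_e$ we have $Z\sim\mathcal N(\|\theta\|,1)$, so $v=F_r(\|\theta\|)$.

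Fix a small $\delta>0$, put $\Delta=2(1-\delta)K$, and draw $\theta\sim\mathcal N(0,\Delta I/d)$. We will have $d\gtrsim m$, so the event $\|\theta\|^2>2K$ has probability $e^{-\Omega(d)}=o(1/m)$. Estimates can be assumed to lie in $[-1,1]$. Hence the Bayes risk is a lower bound on $\mathcal R$ up to $o(1/m)$.

Let $\mathbb Q_r$ be the resulting law of the data. Under $\mathbb Q_0$ the returns are fair signs, independent of each other and of $\mathbf X=(X_1,\dots,X_m)$. Moreover,

$$\frac{d\mathbb Q_r}{d\mathbb Q_0}=\mathbf E_{\theta\mid\mathbf X}\prod_i\big(1+g_ir(Z_i)\big). \tag{14}$$

The posterior given $\mathbf X$ is $\mathcal N(\rho_m\bar X,\rho_mI/m)$, where $\rho_m=\Delta/(\Delta+d/m)$. Let $\theta'$ be a second, conditionally independent posterior draw, and define $e'$ and $Z_i'$ from it. Gaussian conditioning gives three facts.

- The coordinates of $(\theta,\theta')$ are i.i.d. Gaussian pairs with correlation $\rho_m$.
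- Given $(\theta,\theta')$, we have $\bar X\sim\mathcal N\big(x_*,\frac{I}{m(1+\rho_m)}\big)$, where $x_*=\frac{\theta+\theta'}{1+\rho_m}$.
- The residuals $X_i-\bar X$ are independent of $(\bar X,\theta,\theta')$.

### E.2 Lower Bounds in Theorem 1

First let $\kappa>0$, so that $\rho_m\to\rho_*=\Delta/(\Delta+\kappa)$. Fix a nonzero bounded Lipschitz function $r$, and use the reward mean $tr/\sqrt m$ with $t\in\mathbb R$. Let $\mathcal L_t$ be the corresponding likelihood ratio (14).

We may write $X_i=\bar X+\xi_i-\bar\xi$, with i.i.d. standard normal $\xi_i$ independent of $(\bar X,\theta,\theta')$. Both $\langle\bar\xi,e\rangle$ and $\langle\theta-\bar X,e\rangle$ are $\mathcal N(0,1/m)$. Hence $Z_i=-\langle\xi_i,e\rangle+O_P(m^{-1/2})$ uniformly in $i$. By symmetry the same holds for $Z_i'$ and $e'$. Since $\langle e,e'\rangle\to\rho_*$ in probability, the law of large numbers and boundedness give

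$$S:=\frac1m\sum_ir(Z_i)r(Z_i')\to\Gamma:=\Gamma_{\rho_*}(r)\quad\text{in }L^1 .$$

Put $\bar r_i=\mathbf E[r(Z_i)\mid\mathbf X]$ and $\tilde{\mathcal L}_t=\prod_i(1+tg_i\bar r_i/\sqrt m)$. Averaging over the signs shows that the $\mathbb Q_0$-means of $\mathcal L_t^2$, $\mathcal L_t\tilde{\mathcal L}_t$ and $\tilde{\mathcal L}_t^2$ are, up to $o(1)$,

$$\mathbf Ee^{t^2S},\qquad\mathbf Ee^{t^2\mathbf E[S\mid\mathbf X,\theta]},\qquad\mathbf Ee^{t^2\mathbf E[S\mid\mathbf X]} .$$

All three tend to $e^{t^2\Gamma}$, so $\mathcal L_t-\tilde{\mathcal L}_t\to0$ in $L^2$. Also $m^{-1}\sum_i\bar r_i^2=\mathbf E[S\mid\mathbf X]\to\Gamma$. A Taylor expansion and the conditional central limit theorem give

$$\log\mathcal L_t=tW-\tfrac12t^2\Gamma+o_P(1),\qquad W=m^{-1/2}\sum_ig_i\bar r_i\Rightarrow\mathcal N(0,\Gamma).$$

For experiments with this expansion, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Section 3.11) states the following. For any estimators of $ct$, the supremum over finite sets of $t$ of the lower limit of the maximal squared-error risk is at least $c^2/\Gamma$.

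In our case $\sqrt m\,v=tF_r(\|\theta\|)\to tF_r(\sqrt\Delta)$ in $L^2$. Therefore

$$\liminf m\mathcal R\ge F_r(\sqrt\Delta)^2/\Gamma_{\rho_*}(r).$$

The numerator and denominator are continuous in $r\in L^2(\varphi)$, where bounded Lipschitz functions are dense. Let $r$ approach the function with coefficients $r_k=(\sqrt\Delta/\rho_*)^k/\sqrt{k!}$. By (4), the ratio tends to $e^{\Delta/\rho_*}=e^{\Delta+\kappa}$. Letting $\delta\downarrow0$ gives $e^{2K+\kappa}$.

For $\mathcal R_{\rm known}$, fix one $\theta$ with $\|\theta\|^2=2K$. The same argument applies with $\theta'=\theta$ and $\rho_*=1$, and gives $e^{2K}$. Since $\mathcal R\ge\mathcal R_{\rm known}$, this also covers $\kappa=0$. ∎

### E.3 Lower Bounds in Theorem 2

Assume $\alpha\tau\coth\tau>1$. Now

$$\rho_m\to\rho_*=\frac{1-\delta}{\cosh\tau-\delta}<\rho=\frac1{\cosh\tau}.$$

**The reward.** Choose a smooth, compactly supported $\omega$ with $0\le\omega\le1-\delta$ and $\int\omega\varphi\ge1-2\delta$. Let $r$ be the projection of $\omega(\cdot-\sqrt\Delta)$ onto the $e_j$ with $j\ge(1-\delta)^2K\coth\tau$.

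By Lemma 4, applied with $(1-\delta)K$ in place of $K$, the function $r$ is uniformly within $o(1)$ of the shifted bump. Hence $-o(1)\le r\le1$. Since $\|\theta\|-\sqrt\Delta\to0$ in probability, $F_r(\|\theta\|)\ge1-3\delta$ with probability tending to one. If $\delta$ is small enough, (11) gives, for some $\delta'>0$ and all large $m$,

$$\Gamma_\rho(r)\le m^{-1-\delta'} . \tag{15}$$

**The divergence.** Define

$$\Pi(t)=\mathbf E\prod_i\big(1+t\,r(Z_i)r(Z_i')\big).$$

By (14), $\chi^2(\mathbb Q_{\pm r}\,\|\,\mathbb Q_0)=\Pi(1)-1$. Each coefficient of the polynomial $\Pi$ is a sum of terms $\mathbf E\big(\mathbf E[\prod_{i\in\mathcal I}r(Z_i)\mid\mathbf X]\big)^2$ over index sets $\mathcal I$, so it is nonnegative. The constant term is $1$. Therefore

$$\Pi(1)-1\le\Pi(t)/t\qquad(t\ge1). \tag{16}$$

Fix $t\ge1$. For large $m$, all factors in $\Pi(t)$ are nonnegative. Given $(\theta,\theta')$, their product depends only on the projections of the $X_i$ onto the plane spanned by $\theta$ and $\theta'$.

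Compare the conditional law of these projections with their law when the $X_i$ are i.i.d. $\mathcal N(x_*,I)$. The residuals have the same law, and the density ratio of the two-dimensional means is at most $1+\rho_m\le2$. Hence

$$\Pi(t)\le2\,\mathbf E(1+tC)^m,\qquad C=\mathbf E[r(W+c)\,r(W'+c')\mid\theta,\theta'].$$

Here $W,W'$ are standard normal with correlation $q=\langle e,e'\rangle$, and

$$c=\langle\theta-x_*,e\rangle=\frac{\rho_m\|\theta\|-q\|\theta'\|}{1+\rho_m},$$

with $c'$ defined symmetrically.

Fix $0<\varepsilon<\min(\rho_*,\rho-\rho_*)/2$. By $\chi^2$ concentration, except with probability $e^{-\Omega(d)}$ we have $|q-\rho_*|\le\varepsilon$ and $|c|,|c'|\le\varepsilon\sqrt\Delta$. The exceptional event contributes at most $2(1+t)^me^{-\Omega(d)}$, which tends to zero because $d/m\to\infty$.

On the remaining event, use (4), the identity $F_{r(\cdot+c)}(y)=F_r(y+c)$, and the inequality

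$$\frac{|y|^2}{\rho}-\frac{|y-c|^2}{q}\le\frac{c^2}{\rho-q}.$$

Together they give

$$\Gamma_q\big(r(\cdot+c)\big)\le\frac\rho q\,e^{c^2/(\rho-q)}\,\Gamma_\rho(r).$$

The same holds for $c'$. Cauchy–Schwarz in the Hermite coefficients and (15) now give $|C|=O(m^{-1-\delta'+O(\varepsilon^2)})$. This is $o(1/m)$ for small $\varepsilon$. So $\limsup\Pi(t)\le2$ for every fixed $t$, and (16) shows that $\chi^2(\mathbb Q_{\pm r}\,\|\,\mathbb Q_0)\to0$.

**The risk.** The laws $\mathbb Q_r$ and $\mathbb Q_{-r}$ are therefore within $o(1)$ in total variation. With probability tending to one, $v\ge1-3\delta$ under the first and $v\le-(1-3\delta)$ under the second. Every estimator has average risk at least $(1-3\delta)^2-o(1)$. Letting $\delta\downarrow0$ gives $\mathcal R\to1$.

**Known behavior policy.** If $\alpha>1$, fix $\theta$ with $\|\theta\|^2=2K$, and take $r=\pm\mathbf 1\{x>(1-\delta)\sqrt{2K}\}$ with $(1-\delta)^2\alpha>1$. The two values tend to $\pm1$. With probability tending to one, no $Z_i$ falls where the two rewards differ. Hence $\mathcal R_{\rm known}\to1$. ∎

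## Appendix F: Regression Importance Sampling on Offset Problems

In this appendix we prove Proposition 1. Recall that $\nu=1-1/m$. Put

$$Z_i=\frac{X_i-\bar X}{\sqrt\nu},\qquad\psi_i=\frac{\|Z_i\|^2-d}{\sqrt{2d}},\qquad Q=\|\bar X\|^2 .$$

Each $Z_i$ is standard normal and independent of $\bar X$. We have $\hat\nu=\nu(1+\varepsilon)$ with $\varepsilon=\sqrt{2/d}\,\bar\psi$, where $\bar\psi$ is the mean of the $\psi_i$.

By $\chi^2$ concentration, outside an event of negligible probability, $\max_i|\psi_i|\le\log^2m$ and $|\bar\psi|\le m^{-1/2}\log m$. When these bounds hold,

$$\frac{\hat w_i}{w_i^\circ}=(1+\varepsilon)^{d/2}\exp\Big(-\frac{\varepsilon\|Z_i\|^2}{2(1+\varepsilon)}\Big)=1-\bar\psi\psi_i+O\Big(\frac{\log^6m}m\Big). \tag{17}$$

Because RIS is clipped, the exceptional event contributes $o(1/m)$ to its MSE. Below we apply Lemma 1 with $M=m$ and $N=1$.

**Part 1.** Direct calculation gives

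$$\log w_i^\circ=\Big(\frac d2\log\nu+\frac{\|Z_i\|^2}{2m}\Big)-\sqrt\nu\,\bar X^\top Z_i-\frac Q2 .$$

The bracket equals $\sqrt{2d}\,\psi_i/(2m)+O(d/m^2)$, so its exponential tends to $1$ in every $L^t$. Also $Q=\|\theta\|^2+\kappa+o_P(1)$, and each fixed exponential moment of $Q$ is bounded for large $m$. Hence each fixed moment of $w_i^\circ$ is bounded, and $\mathbf E(w_i^\circ)^2\le e^{2K+\kappa}+o(1)$.

Let $a=\mathbf E[w_1^\circ g_1\psi_1\mid\bar X]$. By Lemma 1, $m^{-1}\sum_iw_i^\circ g_i\psi_i-a$ has $L^2$ norm $O(m^{-1/2})$. So on the event where (17) holds, the error of RIS before clipping equals

$$\frac1m\sum_iY_i,\qquad Y_i=w_i^\circ g_i-v-a\psi_i,$$

up to a term of $L^2$ norm $O(\log^6m/m)$.

Given $\bar X$, the variables $1$ and $\psi_1$ are orthonormal. By (1), $Y_1$ is the residual from projecting $w_1^\circ g_1$ onto them. Thus $\mathbf E[Y_1\mid\bar X]=0$ and $\mathbf EY_1^2\le\mathbf E(w_1^\circ)^2$. Lemma 1 gives $m\,\mathrm{MSE}\le e^{2K+\kappa}+o(1)$, and Appendix E.2 gives the matching lower bound.

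**Part 2.** By (17), it suffices to treat the weights $w_i^\circ$. For any level $c$, the quantity $\mathbf E[w_1^\circ\mathbf 1\{w_1^\circ>c\}\mid\bar X]$ is the probability that $\varphi(X)/\varphi_\nu(X-\bar X)>c$ for an independent $X\sim\mathcal N(0,I)$. The logarithm of this ratio is $Q/2+O_P(1+\sqrt Q)$, and $Q=\|\theta\|^2+d/m+o_P(1)$.

Suppose $\alpha\cosh\tau<1-\delta$, and take $c=m^{1-\delta}$. The weights above $c$ contribute $o(1)$ in $L^1$. The remaining terms have second moment at most $c$. By Lemma 1, their average is within $o_P(1)$ of its conditional mean, which is $v+o_P(1)$ by (1).

Suppose instead that $\alpha\cosh\tau>1+\delta$ and $\|\theta\|^2=2K$, and take $c=m^{1+\delta}$. The weights below $c$ now contribute $o(1)$ in $L^1$. By Markov's inequality, some weight exceeds $c$ with probability at most $m^{-\delta}$. So the average weight tends to zero in probability, and so does RIS. ∎

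## Appendix G: Long Horizons

In this appendix we prove Proposition 2. Consider the *Gaussian problem*, in which each observation consists of $X\sim\mathcal N(\theta,I_d)$ and a return drawn from an arbitrary kernel given $X$. Every offset problem produces such observations, by sufficiency. Conversely, every such kernel is realized by the MDP of Appendix E.1 with a suitable terminal reward. So the Gaussian problem and the offset family have the same minimax risk.

Since $X_L\Rightarrow\mathcal N(0,I)$, we can draw $\tilde X$ from a kernel given the states and actions so that, under $P_{L,0}$, it is exactly standard normal and $\tilde X-X_L=o_P(1)$. Extend every $P_{L,\theta}$ by this same kernel, and define

$$d\tilde P_{L,\theta}=\exp\big(\theta^\top\tilde X-\tfrac12\|\theta\|^2\big)\,dP_{L,0}.$$

These densities have mean one and are uniformly integrable over $\|\theta\|^2\le2K$. Along any sequence of such $\theta$, they differ from $dP_{L,\theta}/dP_{L,0}$ by $o_P(1)$. The mean of the positive part of this difference therefore vanishes. So the total variation distance between $\tilde P_{L,\theta}$ and $P_{L,\theta}$ tends to zero uniformly in $\theta$.

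Since $m$ is fixed and the loss is bounded, replacing $P$ by $\tilde P$ changes all risks by $o(1)$. It does not change $v$, which is defined at $\theta=0$.

Under $\tilde P_{L,\theta}$ we have $\tilde X\sim\mathcal N(\theta,I)$, and the law of the trajectory and return given $\tilde X$ is the same as at $\theta=0$. Applying an estimator for the Gaussian problem to the pairs $(\tilde X_i,g_i)$ proves the upper bound.

For the lower bound, take any instance of the Gaussian problem, and let the environment generate its return by drawing $\tilde X$ and then applying that instance's kernel. The states and actions can be simulated from $\tilde X$ without knowing $\theta$ or the kernel. Any estimator for the LAN class therefore yields an estimator for the Gaussian problem with the same risk under $\tilde P$. Both reductions remain valid when $\theta$ is given to the estimator. ∎
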